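\documentclass[3p,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\biboptions{authoryear,round}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}
\title{The Maximum Number of Vertices of Partition Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Partition polytopes govern the problem of splitting \(n\) vectors in
\(\R^d\) into \(p\) parts so as to maximize a convex function of the
part sums. Their maximum number of vertices was known to lie between the
orders \(n^{\lfloor(d-1)/2\rfloor p}\), due to Aviran and Onn, and
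\(n^{d(p-1)-1}\), due to Onn and Schulman. We close this gap and also
determine the dependence on the number of parts. For each fixed
\(d\ge3\), the maximum equals \(n^{d(p-1)-1}/(p!)^{\lceil d/2\rceil}\)
up to a factor \(2^{O(p)}\), uniformly in \(p\ge2\) and
\(n\ge d(p-1)-1\). In particular, the exponent of the Onn--Schulman
algorithm is optimal when the objective is given by an oracle.
\end{abstract}
\begin{keyword}
Partition polytope \sep Vector partition problem
\sep Multiclass linear predictors \sep Power diagrams
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:introduction}

This paper concerns the vector partition problem. One is given \(n\)
vectors in \(\R^d\) and must divide them into \(p\) labeled parts,
maximizing a convex function of the \(p\) part sums. Problems of this
form arise in clustering, inventory grouping, and
reliability~\citep{barnes1992,hwang1999}. The convex hull of all
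attainable tuples of part sums is called the partition polytope, and an
optimum is always found at one of its vertices. A basic question is
therefore how many vertices this polytope can have. We write
\(v_{p,d}(n)\) for the maximum.

For fixed \(d\) and \(p\), \citet{hwang1999} obtained the upper bound
\(O(n^{d\binom p2})\) by counting partitions whose parts have disjoint
convex hulls. \citet{alon1999} showed that the number of such partitions
can have this order when \(d\ge3\). \citet{onn2001} reduced the bound on
\(v_{p,d}(n)\) to \(O(n^{d(p-1)-1})\) and gave an algorithm using that
many arithmetic operations. \citet{fukuda2003} gave an algorithm whose
running time is linear in the actual number of vertices, up to a
polynomial factor. The cases \(p=2\) and \(d=2\) were settled by
\citet{aviranetal2002}. For general \(d\) and \(p\), \citet{aviran2002}
used points on the moment curve to prove the lower bound
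\(\Omega(n^{\lfloor(d-1)/2\rfloor p})\). The two exponents differ by a
factor of about two, and to our knowledge the true order has remained
open.

The question can be rephrased in the language of classification. The
vertices correspond to the labelings of the given vectors that are
produced, without ties, by a rule selecting the largest of \(p\) linear
scores. For \(p=2\), these labelings were counted by \citet{cover1965}.
For \(d,p\ge3\), \citet{liu2026} recently proved that such rules, with
pairwise distinct class weights, have Natarajan dimension \(d(p-1)-1\).
This is the exponent of Onn and Schulman. The lower bound of Liu and Li
starts from weights under which each of \(d(p-1)-1\) feature vectors has
exactly two best labels. They show that the comparisons between the tied
labels are linearly independent, so that a small change of the weights
can break all the ties in any prescribed way.

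We use this idea to show that \(v_{p,d}(n)=\Theta(n^{d(p-1)-1})\) for
all fixed \(d\ge3\) and \(p\ge2\). We further show that the coefficient
is \((p!)^{-\lceil d/2\rceil}\), up to a factor exponential in \(p\).
For the lower bound, each tied vector is replaced by a short row of
nearby vectors, and independence of the comparisons lets us cut every
row at a position of our choice. Applied to the configuration of
\citet{liu2026}, this already gives the exponent. To obtain the
coefficient, we construct a new configuration that admits independent
ties in about \((p!)^{\lfloor d/2\rfloor}\) different ways. For the upper
bound, a compression argument reduces the problem to \(n=d(p-1)-1\). We
then encode a labeling along nested random samples of the labels.
Convexity allows the unknown real weights of each sample to be replaced
by canonical ones, and the Upper Bound Theorem then limits the cost of
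describing each further label.

The definitions, the tools from convexity, and the main theorem are
collected in Section~\ref{sec:preliminaries}. Section~\ref{sec:lower}
contains the construction, Section~\ref{sec:upper} contains the encoding
argument, and Section~\ref{sec:conclusion} records what remains open.

\section{Preliminaries}\label{sec:preliminaries}

We define partition polytopes, translate their vertices into labelings,
and state the facts about convex sets and arrangements used later.
Throughout, \(d\ge3\) and \(p\ge2\) are integers,
\([p]=\{1,\ldots,p\}\), norms are Euclidean, and
\begin{equation}\label{eq:mr}
m=d(p-1)-1,\qquad r=\lfloor d/2\rfloor.
\end{equation}

\subsection{Partition polytopes}

A partition of \([n]\) into \(p\) labeled, possibly empty parts is the
same as a labeling \(h:[n]\to[p]\).

\begin{definition}[Partition polytope]\label{def:polytope}
For \(A=(a_1,\ldots,a_n)\), with \(a_i\in\R^d\), and a labeling \(h\), put
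\[
A^h=\Bigl(\sum_{h(i)=1}a_i,\ \ldots,\ \sum_{h(i)=p}a_i\Bigr)\in\R^{dp}.
\]
The partition polytope of \(A\) is \(P_A=\conv\{A^h: h\in[p]^{[n]}\}\).
The largest number of vertices of \(P_A\), over all such \(A\), is
denoted by \(v_{p,d}(n)\).
\end{definition}

\subsection{Homogeneous multiclass linear predictors}

Let \(W=(w_1,\ldots,w_p)\in\R^{dp}\) be a tuple of weights. The score of
label \(c\) at a feature vector \(x\) is \(w_c\cdot x\).

\begin{definition}[Realizable labeling]\label{def:realizable}
The tuple \(W\) realizes the labeling \(h\) of \(A\) if
\(w_{h(i)}\cdot a_i>w_c\cdot a_i\) for all \(i\in[n]\) and all
\(c\ne h(i)\). It is generic if the \(p\) scores at each \(a_i\) are
pairwise distinct.
\end{definition}

Suppose that every \(a_i\) is nonzero. Generic tuples are then dense, so
every realizable labeling is realized by a generic tuple. The quantity
\(W\cdot A^h=\sum_i w_{h(i)}\cdot a_i\) is maximized exactly by the
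labelings that select a best label at each \(a_i\). If \(W\) realizes
\(h\), then \(A^h\) is therefore a vertex of \(P_A\), and no other
labeling gives the same point. Conversely, each vertex is the unique
maximizer for an open set of tuples \(W\), and this set contains a
generic tuple. Thus \emph{the vertices of \(P_A\) are in bijection with
the realizable labelings of \(A\)}.

Deleting a zero vector leaves \(P_A\) unchanged. When a nonzero vector
is appended, every realizable labeling has a realizable extension. Hence
\(v_{p,d}(n)\) is nondecreasing in \(n\), and it is the maximum number of
realizable labelings of \(n\) nonzero vectors. Realizable labelings
survive small perturbations of \(A\), so the maximum is unchanged if the
vectors are required to be distinct.

\subsection{Convex sets and arrangements}

We use three classical results; see \citet{matousek2002}.
\begin{enumerate}
\item Helly's theorem: if finitely many convex subsets of a
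\(D\)-dimensional affine space have no common point, then some \(D+1\)
or fewer of them have no common point.
\item If \(Q\ge D\ge1\), then at most \(Q\) hyperplanes divide a space of
dimension at most \(D\) into at most \((eQ/D)^D\) open cells.
\item A \(d\)-dimensional polytope with at most \(F\) facets has at most
\(2F^{r}\) vertices. This is a weak form of the Upper Bound Theorem of
\citet{mcmullen1970}.
\end{enumerate}

The next two lemmas are also standard. We include proofs of the exact
forms needed. An intersection of no sets is understood to be the whole
space.

\begin{lemma}\label{lem:basis}
Let \(E\) be a \(D\)-dimensional affine subspace of a Euclidean space,
and let \(C_1,\ldots,C_N\subseteq E\) be closed convex sets with a common
point. The point of least norm in \(\bigcap_iC_i\) is also the point of
least norm in the intersection of some \(D\) or fewer of the sets.
\end{lemma}

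\begin{proof}
A nonempty closed convex set has a unique point of least norm. Let
\(x^*\) be this point for \(\bigcap_iC_i\), and put
\(B=\{x\in E:\|x\|<\|x^*\|\}\). The convex sets \(B,C_1,\ldots,C_N\) have
no common point, so neither do some \(D+1\) or fewer of them. These must
include \(B\). The intersection of the others contains \(x^*\) and
misses \(B\).
\end{proof}

The second lemma is a form of the bound of \citet{clarkson1989} on
shallow cells, with their proof.

\begin{lemma}[Shallow cells]\label{lem:shallow}
Let \(H_1,\ldots,H_N\) be open halfspaces in \(\R^d\), and let
\(\ell\ge0\) be an integer. Consider the sets \(\{i:u\in H_i\}\), where
\(u\) lies on none of the bounding hyperplanes. The number of these sets
having at most \(\ell\) elements is at most
\[
(N+d+1)^r\bigl(4(\ell+1)\bigr)^d.
\]
\end{lemma}

\begin{proof}
Choose one point \(u\) for each set to be counted, and a simplex
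\(\Sigma\) containing these points in its interior. Without moving a
hyperplane across a chosen point, perturb the halfspaces so that their
boundaries and the facet hyperplanes of \(\Sigma\) are in general
position. The chosen points lie in distinct bounded cells of this
arrangement. Each such cell has a vertex that belongs to \(\Sigma\) and
to at most \(\ell\) of the \(H_i\). Call vertices with this property
shallow. A vertex is incident with \(2^d\) cells.

Retain each \(H_i\) independently with probability \(1/(\ell+1)\), and
remove the retained halfspaces from \(\Sigma\). The remainder is empty or
is a \(d\)-polytope with at most \(2(N+d+1)^r\) vertices. A shallow
vertex is one of them if the at most \(d\) halfspaces defining it are
retained and the at most \(\ell\) containing it are not. This event has
probability at least \((\ell+1)^{-d}/e\). There are thus at most
\(2e(\ell+1)^d(N+d+1)^r\) shallow vertices. The lemma follows because
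\(2e\le2^d\).
\end{proof}

\subsection{Main result}

With \(m\) and \(r\) as in~\eqref{eq:mr}, our result is the following.

\begin{theorem}[Number of vertices]\label{thm:main}
For all \(d\ge3\), \(p\ge2\), and \(n\ge m\),
\begin{equation}\label{eq:main}
6^{-dp}\ \le\ \frac{v_{p,d}(n)}{p^{rp}\,(n/m)^m}\ \le\
\bigl(32\min\{d,p\}\bigr)^{38dp}.
\end{equation}
In particular, \(v_{p,d}(n)=\Theta(n^{d(p-1)-1})\) for fixed \(d\) and
\(p\). Moreover, for each \(d\ge3\) there is a constant \(C_d\) such
that, for all \(p\ge2\) and \(n\ge m\),
\begin{equation}\label{eq:fixed-d}
C_d^{-p}\,\frac{n^{d(p-1)-1}}{(p!)^{\lceil d/2\rceil}}
\ \le\ v_{p,d}(n)\ \le\
C_d^{\,p}\,\frac{n^{d(p-1)-1}}{(p!)^{\lceil d/2\rceil}}.
\end{equation}
\end{theorem}

The two sides of~\eqref{eq:main} are Propositions~\ref{prop:lower}
and~\ref{prop:upper}. The numerical constants are not optimized. For
fixed \(d\), the numbers \(m^m\) and \(p^{dp}\) agree up to a factor
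exponential in \(p\), as do \(p^p\) and \(p!\). Hence
\eqref{eq:fixed-d} follows from~\eqref{eq:main}.

As \citet{aviran2002} point out, the number of vertices controls the
complexity of the optimization problem. We give a precise version of
this consequence.

\begin{corollary}[Oracle complexity]\label{cor:oracle}
A deterministic algorithm that finds a labeling maximizing \(f(A^h)\),
for every convex \(f:\R^{dp}\to\R\) given by an evaluation oracle, makes
at least \(v_{p,d}(n)-1\) queries in the worst case. For fixed \(d\ge3\)
and \(p\ge2\), it therefore makes \(\Omega(n^{d(p-1)-1})\) queries.
\end{corollary}

\begin{proof}
Let \(P_A\) have vertices \(y_1,\ldots,y_v\), where \(v=v_{p,d}(n)\).
Choose affine functions \(\lambda_j\) that vanish at \(y_j\) and are
negative at all other vertices. For large \(M\), the convex function
\[
f(y)=\|y\|^2+\max_{j\in[v]}\bigl(M\lambda_j(y)-\|y_j\|^2\bigr)
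\]
vanishes at every vertex, so \(f\le0\) on \(P_A\). Suppose that the
algorithm returns \(h\) after fewer than \(v-1\) queries to \(f\). Some
vertex \(y_j\ne A^h\) was not queried. Take a smooth function \(\varphi\)
with \(\varphi(y_j)>0\), with Hessian of norm at most one, and with
support missing \(A^h\) and all query points. Then \(f+\varphi\) is
convex. The algorithm returns \(h\) for this objective too, although its
value at \(y_j\) is larger.
\end{proof}

\section{A lower bound}\label{sec:lower}

In this section, we construct \(m\) feature vectors that can be tied in
many different ways, and then replace each of them by
\(\lfloor n/m\rfloor\) nearby vectors.

\begin{proposition}[Lower bound]\label{prop:lower}
For \(d\ge3\), \(p\ge2\), and \(n\ge m\),
\begin{equation}\label{eq:lower}
v_{p,d}(n)\ \ge\
2^{-p}\bigl(\lceil p/2\rceil!\,\lfloor p/2\rfloor!\bigr)^{r}
\lfloor n/m\rfloor^{m}
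\ \ge\ 6^{-dp}\,p^{rp}\,(n/m)^m.
\end{equation}
\end{proposition}

Two coordinates of a weight vector can serve as the intercept and the
slope of a line. The labels can be made to appear in any order along the
upper envelope of \(p\) such lines, so each pair of coordinates can carry
one permutation. The difficulty is to keep all \(m\) comparisons
independent while the feature vectors stay fixed and the permutations
vary.

There are four steps. Step~1 lists the feature vectors and assigns
candidate pairs to them for each choice of permutations. Step~2 shows
that the comparison matrix has rank \(m\), and takes the base weights
from its kernel. Step~3 checks that the two candidates beat all other
labels. Step~4 perturbs the weights and counts the resulting labelings.
The use of a comparison matrix of full row rank, followed by a uniformly
small perturbation, is taken from \citet{liu2026}.

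\begin{proof}
\emph{Step 1: order systems and feature vectors.}
Put
\[
q=\lfloor(d-1)/2\rfloor\ge1,\qquad k=\lceil p/2\rceil,\qquad
I=[p-1]\setminus\{k\},\qquad \kappa=\frac1{8p^3}.
\]
Name the coordinates of a weight vector \(b^1,s^1,\ldots,b^q,s^q,\xi\),
followed by one more coordinate \(\beta\) if \(d\) is even. We identify a
feature vector \(x\) with the linear form \(w\mapsto w\cdot x\) in these
coordinates.

An \emph{order system} is a tuple \((\pi_1,\ldots,\pi_q,\tau)\) of
permutations of \([p]\) such that \(\pi_j(i)\equiv i\pmod2\) for all
\(i,j\), and such that \(\tau(1),\ldots,\tau(k)\) are the odd labels.
When \(d\) is odd, we require in addition that
\[
\tau=\bigl(\pi_1(1),\pi_1(3),\ldots,\pi_1(2),\pi_1(4),\ldots\bigr).
\]
For either parity of \(d\), there are \((k!\,(p-k)!)^r\) order systems.

Define signs \(\eta_i\) for \(i\in I\) as follows. If \(d\) is odd, let
\(\eta_i=-1\) for \(i<k\) and \(\eta_i=1\) for \(i>k\). If \(d\) is even,
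let \(\eta_i=1\) when \(\tau(i)\) precedes \(\tau(i+1)\) in the list
\(\pi_1(1),\ldots,\pi_1(p)\), and let \(\eta_i=-1\) otherwise. Keep only
the order systems having one most frequent sign vector. Their number
\(N\) satisfies
\begin{equation}\label{eq:systems}
N\ge2^{-p}\bigl(k!\,(p-k)!\bigr)^r.
\end{equation}

The feature vectors and their ordered candidate pairs are as follows.
\begin{center}
\begin{tabular}{clll}
\toprule
Type & Feature vector & Range & Candidate pair\\
\midrule
(A) & \(b^j+3i\,s^j\) & \(j\in[q]\), \(i\in[p-1]\)
    & \((\pi_j(i),\pi_j(i+1))\)\\
(B) & \(b^j+(3i+(-1)^i)\,s^j+\xi\) & \(j\in[q]\), \(i\in[p-1]\)
    & \((\pi_j(i),\pi_j(i+1))\)\\
(C) & \(\eta_i\,\xi+\kappa i\,s^1\) & \(d\) odd, \(i\in I\)
    & \((\tau(i),\tau(i+1))\)\\
(D) & \(\beta+3i\,\xi\) & \(d\) even, \(i\in[p-1]\)
    & \((\tau(i),\tau(i+1))\)\\
(E) & \(\beta+(3i-\eta_i)\,\xi+\kappa s^1\) & \(d\) even, \(i\in I\)
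    & \((\tau(i),\tau(i+1))\)\\
\bottomrule
\end{tabular}
\end{center}
For either parity, the table has \(d(p-1)-1=m\) nonzero vectors. Number
them \(x_1,\ldots,x_m\). They are the same for all \(N\) order systems;
only the candidate pair \((c_\nu,c'_\nu)\) of \(x_\nu\) depends on the
system. The first candidates \(c_1,\ldots,c_m\) determine the system,
since type~(A) gives every \(\pi_j\) and, for even \(d\), type~(D) gives
\(\tau\).

\emph{Step 2: the rank of the comparison matrix.}
Fix one of the \(N\) order systems, and define \(T:\R^{dp}\to\R^m\) by
\[
(TZ)_\nu=(z_{c'_\nu}-z_{c_\nu})\cdot x_\nu,
\qquad Z=(z_1,\ldots,z_p).
\]
Let \(Z\in\ker T\), and write \(b^j_c,s^j_c,\xi_c,\beta_c\) for the
coordinates of \(z_c\). For an ordered pair of labels, let \(\Delta\)
denote the value at the second label minus the value at the first. For
the pair \((\pi_j(i),\pi_j(i+1))\), types~(A) and~(B) give
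\begin{equation}\label{eq:along-pi}
\Delta s^j=(-1)^{i+1}\Delta\xi,\qquad \Delta b^j=-3i\,\Delta s^j.
\end{equation}
For the pair \((\tau(i),\tau(i+1))\) with \(i\in I\), the other types give
\begin{equation}\label{eq:along-tau}
\Delta\xi=
\begin{cases}
-\eta_i\,\kappa i\,\Delta s^1,& d\text{ odd},\\
\eta_i\,\kappa\,\Delta s^1,& d\text{ even}.
\end{cases}
\end{equation}
For even \(d\), we also have \(\Delta\beta=-3i\,\Delta\xi\) along \(\tau\)
for every \(i\in[p-1]\). Set
\[
g=\xi_{\tau(k+1)}-\xi_{\tau(k)},\qquad
\mu=\sum_{i\in I}\bigl|\xi_{\tau(i+1)}-\xi_{\tau(i)}\bigr|.
\]
Any two values of \(\xi\) differ by at most \(|g|+\mu\). By
\eqref{eq:along-pi}, any two values of \(s^1\) differ by at most
\(p(|g|+\mu)\). Summing~\eqref{eq:along-tau} over \(I\) now yields
\(\mu\le\kappa p^3(|g|+\mu)\), that is,
\begin{equation}\label{eq:contraction}
\mu\le|g|/7.
\end{equation}

If \(g=0\), then \(\xi_c\) is independent of \(c\), and the equations above
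show the same for every other coordinate. The linear functional \(g\)
therefore vanishes on a subspace of \(\ker T\) of dimension exactly \(d\),
namely the tuples with \(z_1=\cdots=z_p\). On the other hand,
\(\dim\ker T\ge dp-m=d+1\). Consequently
\begin{equation}\label{eq:rank}
\dim\ker T=d+1,\qquad \rank T=m,
\end{equation}
and \(\ker T\) contains a tuple \(U=(u_1,\ldots,u_p)\) with \(g=1\).

\emph{Step 3: the candidates are the best labels.}
From now on, coordinates refer to \(U\). We show that the best labels at
\(x_\nu\) are exactly \(c_\nu\) and \(c'_\nu\). By~\eqref{eq:contraction},
\begin{equation}\label{eq:gap}
\xi_c-\xi_{c'}\ge6/7\quad(c\text{ even},\ c'\text{ odd}),
\qquad
\kappa p\,|s^1_c-s^1_{c'}|\le1/7\quad(c,c'\in[p]).
\end{equation}
The list \(\pi_j\) alternates between odd and even labels, starting with
an odd one. Thus~\eqref{eq:along-pi} shows that \(s^j\) increases strictly
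along \(\pi_j\).

We use the following observation. Let \(f_1,\ldots,f_L\) be affine
functions of \(y\in\R\) with strictly increasing slopes. Suppose that
\(f_i\) and \(f_{i+1}\) cross at \(y_i\), where \(y_1<\cdots<y_{L-1}\).
Then exactly \(f_i\) and \(f_{i+1}\) are maximal at \(y_i\), because each
difference \(f_{l+1}(y)-f_l(y)\) has the sign of \(y-y_l\).

For type~(A), apply this to \(b^j_c+ys^j_c\) in the order \(\pi_j\). Since
\(TU=0\), the crossings are at \(3i\). For type~(B), apply it to
\(b^j_c+\xi_c+ys^j_c\), whose crossings are at \(3i+(-1)^i\).

For type~(C) with \(i<k\), apply it to \(-\xi_c+ys^1_c\) for the odd
labels, in the order \(\tau\). This order agrees with \(\pi_1\) on those
labels, and the crossings are at \(\kappa i\). By~\eqref{eq:gap}, every
even label has a smaller score than every odd label at these points. For
\(i>k\), use \(\xi_c+ys^1_c\) and exchange the roles of odd and even
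labels.

For even \(d\), equation~\eqref{eq:along-tau} and the definition of
\(\eta_i\) give \(\Delta\xi=\kappa|\Delta s^1|>0\) for \(i\in I\). Since
\(g=1\), the coordinate \(\xi\) increases strictly along \(\tau\). The
functions \(\beta_c+y\xi_c\) cross at \(3i\), which handles type~(D). The
functions \(\beta_c+\kappa s^1_c+y\xi_c\) cross at \(3i-\eta_i\) for
\(i\in I\), and at \(3k-\kappa\Delta s^1\in(3k-1,3k+1)\) for \(i=k\).
These crossings increase, which handles type~(E).

Finally, \(\Delta\xi\) is nonzero for every candidate pair. Its sign is
\((-1)^{i+1}\) for types~(A) and~(B), it is \(-\eta_i\) for type~(C), and
it is positive for types~(D) and~(E). These signs are the same for all
\(N\) order systems. We can therefore choose feature vectors
\(x'_\nu\in\{\xi,-\xi\}\), independently of the system, such that
\begin{equation}\label{eq:gamma}
\gamma_\nu:=(u_{c'_\nu}-u_{c_\nu})\cdot x'_\nu>0,\qquad \nu\in[m].
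\end{equation}

\emph{Step 4: perturbation and counting.}
Let \(t=\lfloor n/m\rfloor\). For small \(\varepsilon>0\), consider the
\(mt\) nonzero vectors
\[
a_{\nu,l}=x_\nu+\varepsilon l\,x'_\nu,\qquad \nu\in[m],\ l\in[t].
\]
Take any of the \(N\) order systems and any \(\theta\in[t]^m\). By
\eqref{eq:rank}, there is a tuple \(Z\), independent of \(\varepsilon\),
with \((TZ)_\nu=-(\theta_\nu+\tfrac12)\gamma_\nu\) for all \(\nu\). The
weights \(W=U+\varepsilon Z\) satisfy
\[
(w_{c'_\nu}-w_{c_\nu})\cdot a_{\nu,l}
=\varepsilon\gamma_\nu\bigl(l-\theta_\nu-\tfrac12\bigr)+O(\varepsilon^2).
\]
By Step~3, both candidates still beat all other labels at \(a_{\nu,l}\)
when \(\varepsilon\) is small. There are finitely many order systems and
vectors \(\theta\), so one \(\varepsilon\) serves for all of them. Thus
\(W\) realizes the labeling
\[
a_{\nu,l}\mapsto
\begin{cases}
c_\nu,& l\le\theta_\nu,\\
c'_\nu,& l>\theta_\nu.
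\end{cases}
\]
The labels of the vectors \(a_{\nu,1}\) are \(c_1,\ldots,c_m\), and they
determine the order system. The remaining labels then determine
\(\theta\). Hence \(v_{p,d}(n)\ge v_{p,d}(mt)\ge Nt^m\). Together
with~\eqref{eq:systems}, this is the first inequality in~\eqref{eq:lower}.

The second follows from \(k!\,(p-k)!\ge2^{-p}p!\ge(p/2e)^p\) and
\(t\ge n/(2m)\), because
\[
2^{p}(2e)^{rp}2^{m}\le\bigl(2^{1/3}\cdot\sqrt{2e}\cdot2\bigr)^{dp}
\le6^{dp}.\qedhere
\]
\end{proof}

\begin{example}[Three parts in \(\R^3\)]\label{ex:three}
Let \(d=p=3\), so that \(m=5\) and \(\kappa=1/216\). Take
\(\pi_1=(1,2,3)\) and \(\tau=(1,3,2)\). In the coordinates
\((b^1,s^1,\xi)\), the base weights can be translated and rescaled to
\[
u_1=0,\qquad u_2=(-651,217,217),\qquad u_3=(-1941,432,2).
\]
Their scores at the five feature vectors are listed below.
\begin{center}
\begin{tabular}{cccc}
\toprule
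Type & \(x_\nu\) & Candidate pair & Scores of labels \(1,2,3\)\\
\midrule
(A) & \((1,3,0)\) & \((1,2)\) & \(0,\ 0,\ -645\)\\
(A) & \((1,6,0)\) & \((2,3)\) & \(0,\ 651,\ 651\)\\
(B) & \((1,2,1)\) & \((1,2)\) & \(0,\ 0,\ -1075\)\\
(B) & \((1,7,1)\) & \((2,3)\) & \(0,\ 1085,\ 1085\)\\
(C) & \((0,\kappa,-1)\) & \((1,3)\) & \(0,\ 217(\kappa-1),\ 0\)\\
\bottomrule
\end{tabular}
\end{center}
Step~4 gives \(v_{3,3}(n)\ge\lfloor n/5\rfloor^5\). The bound of
\citet{aviran2002} has order \(n^3\) in this case.
\end{example}

\section{An upper bound}\label{sec:upper}

The upper bound has two parts. We first isolate the dependence on \(n\)
by passing to \(m\) of the vectors. We then count the realizable
labelings of \(m\) vectors, for which the trivial bound \(p^m\) has about
twice the correct exponent.

\subsection{Reduction to \(m\) vectors}

The next lemma adapts the sample compression of multiclass linear
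predictors by \citet{daniely2014}. Working in an affine slice of the
weight space saves one vector, and this gives the exact exponent.

\begin{lemma}\label{lem:compression}
For \(n\ge m\), we have \(v_{p,d}(n)\le2\binom nm v_{p,d}(m)\).
\end{lemma}

\begin{proof}
Fix nonzero vectors \(a_1,\ldots,a_n\). Subtracting \(w_1\) from all
weights does not affect the realized labeling, so we work in the
\((m+1)\)-dimensional space of tuples with \(w_1=0\). Let \(E_+\) and
\(E_-\) be the \(m\)-dimensional affine subspaces on which the first
coordinate of \(w_2\) equals \(1\) and \(-1\), respectively. The tuples
realizing a given realizable labeling \(h\) form a nonempty open cone.
Choose \(E_h\in\{E_+,E_-\}\) meeting this cone. Since there are finitely
many labelings, there is a single \(\varepsilon>0\) such that, for every
realizable \(h\), the closed convex sets
\[
C_i^h=\{W\in E_h:(w_{h(i)}-w_c)\cdot a_i\ge\varepsilon
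\text{ for all }c\ne h(i)\},\qquad i\in[n],
\]
have a common point. Their common point \(W_h\) of least norm realizes
\(h\). By Lemma~\ref{lem:basis}, it is the point of least norm in
\(\bigcap_{i\in B}C_i^h\) for some \(B\subseteq[n]\) with \(|B|\le m\). We
may enlarge \(B\) so that \(|B|=m\). Then \(W_h\), and hence \(h\), is
determined by \(E_h\), \(B\), and the restriction of \(h\) to \(B\). This
restriction is a realizable labeling of \(m\) vectors.
\end{proof}

\subsection{Nested samples and canonical weights}

\begin{proposition}[Upper bound]\label{prop:upper}
For \(d\ge3\), \(p\ge2\), and \(n\ge m\),
\begin{equation}\label{eq:upper}
v_{p,d}(n)\le\bigl(32\min\{d,p\}\bigr)^{38dp}\,p^{rp}\,(n/m)^m.
\end{equation}
\end{proposition}

Suppose that the weights of a random sample of the labels were known. A
typical further label beats the whole sample at only a few vectors, so
Lemma~\ref{lem:shallow} would leave about \(p^r\) possibilities for the
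set of these vectors. However, the weights of the sample are real
numbers, and they cannot be recovered from a labeling. We replace them
by canonical weights that permit the same sets and are determined by at
most half of the labels. The data for those labels are then encoded in
the same way, using a smaller sample.

Step~1 chooses the nested samples. Step~2 constructs the canonical
weights. Step~3 bounds the number of ways to pass from the data at one
level to the data at the preceding level, and Step~4 multiplies these
bounds.

\begin{proof}
The main task is to show that
\begin{equation}\label{eq:core}
v_{p,d}(m)\le(32d)^{37dp}\,p^{rp}.
\end{equation}
Fix nonzero vectors \(a_1,\ldots,a_m\). For each realizable labeling
\(h\), choose a generic tuple \(W\) realizing it. Scale \(W\) so that any
two scores at the same \(a_i\) differ by at least one. The ranking at
\(a_i\) is the list of all labels in order of decreasing score. Steps~1
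and~2 make further choices for each \(h\).

\emph{Step 1: nested samples of labels.}
Let \(S_0=[p]\), and obtain \(S_j\) from \(S_{j-1}\) by retaining each
label independently with probability \(1/(16d)\). Let \(L_j(i)\) be the
shortest initial segment of the ranking at \(a_i\) that meets \(S_j\),
with \(L_j(i)=[p]\) if \(S_j\) is empty. Then
\[
\{h(i)\}=L_0(i)\subseteq L_1(i)\subseteq\cdots.
\]
For fixed \(j\), the labels belong to \(S_j\) independently with
probability \((16d)^{-j}\). Thus \(|L_j(i)|\) is stochastically dominated
by a geometric random variable with that success probability, and
\[
\mathbb E|S_j|=p(16d)^{-j},\qquad
\mathbb E|L_j(i)|^2\le2(16d)^{2j}.
\]
By Markov's inequality, each of the two bounds
\begin{equation}\label{eq:samples}
|S_j|\le p(4d)^{-j},\qquad
\sum_{i=1}^m|L_j(i)|^2\le2m(32d)^{2j}
\end{equation}
fails with probability at most \(4^{-j}\). Since
\(2\sum_{j\ge1}4^{-j}<1\), we can fix samples satisfying
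\eqref{eq:samples} for every \(j\ge1\). Let \(J\ge1\) be the first index
with \(S_J=\varnothing\). For \(0\le j\le J\) and \(c\in[p]\), put
\[
X_{j,c}=\{i\in[m]:c\in L_j(i)\}.
\]
For \(j<J\), let \(\sigma_j(i)\) be the best label of \(S_j\) at \(a_i\).
It is the only element of \(L_j(i)\cap S_j\).

\emph{Step 2: canonical weights.}
We construct sets
\([p]=K_0\supseteq K_1\supseteq\cdots\supseteq K_J=\varnothing\) with
\(S_j\subseteq K_j\). Suppose that \(1\le j<J\) and that \(K_{j-1}\) has
been defined. For \(c\in K_{j-1}\setminus S_j\), let \(C_{j,c}\) consist
of the tuples \((u_s)_{s\in S_j}\in\R^{d|S_j|}\) for which some
\(u\in\R^d\) satisfies
\begin{equation}\label{eq:extension}
\begin{aligned}
(u-u_{\sigma_j(i)})\cdot a_i&\ge1 &&\text{for }i\in X_{j,c},\\
(u-u_{\sigma_j(i)})\cdot a_i&\le-1 &&\text{for }i\in[m]\setminus X_{j,c}.
\end{aligned}
\end{equation}
This set is a projection of a polyhedron, so it is closed and convex.
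Taking \(u=w_c\) shows that it contains \((w_s)_{s\in S_j}\). Let \(U_j\)
be the point of least norm in
\(\bigcap_{c\in K_{j-1}\setminus S_j}C_{j,c}\). By Lemma~\ref{lem:basis},
there is \(B_j\subseteq K_{j-1}\setminus S_j\), with
\(|B_j|\le d|S_j|\), such that \(U_j\) is the point of least norm in
\(\bigcap_{c\in B_j}C_{j,c}\). Set \(K_j=S_j\cup B_j\). Since
\(d+1\le2d\), the first bound in~\eqref{eq:samples} gives
\begin{equation}\label{eq:halving}
|K_j|\le p\,2^{-j},\qquad 0\le j\le J.
\end{equation}

Given \(K_{j-1}\), there are at most \(3^{|K_{j-1}|}\) choices for the
nested subsets \(S_j\subseteq K_j\). By~\eqref{eq:halving}, at most
\(9^p\) sequences \((S_j,K_j)_{j=0}^J\) occur as \(h\) varies. Fix one
sequence, and consider only the labelings that give rise to it.

Define the data at level \(j\) by
\[
D_j=(X_{j,c})_{c\in K_j}.
\]
The tuple \(D_J\) is empty. The tuple \(D_0\) determines \(h\), because
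\(X_{0,c}=h^{-1}(c)\). For \(1\le j<J\), the entries of \(D_j\) indexed by
\(S_j\) determine \(\sigma_j\). The entries indexed by
\(B_j=K_j\setminus S_j\) then determine the sets \(C_{j,c}\) for
\(c\in B_j\). Therefore \(D_j\) \emph{determines both \(\sigma_j\) and
\(U_j\)}.

\emph{Step 3: passing from \(D_{j+1}\) to \(D_j\).}
Fix \(0\le j<J\) and a value of \(D_{j+1}\). Put
\[
k=\lfloor p\,2^{-j}\rfloor,\qquad
Q=2dp\,(32d)^{2(j+1)},\qquad
y=(32d)^{3(j+1)}.
\]
We have \(k\ge|K_j|\ge1\), and hence \(k\ge p\,2^{-j-1}\). Together with
\eqref{eq:samples}, this gives
\begin{equation}\label{eq:parameters}
\sum_{i=1}^m|L_{j+1}(i)|^2\le Q,\qquad dk\le Q,\qquad Q+k\le ky.
\end{equation}

We first count the possibilities for the sets \(X_{j+1,c}\) with
\(c\in K_j\setminus K_{j+1}\). If \(j+1=J\), all of them equal \([m]\).
Otherwise, \(\sigma_{j+1}\) and \(U_{j+1}=(u_s)_{s\in S_{j+1}}\) are
known from \(D_{j+1}\), and so are the halfspaces
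\[
H_i=\{u\in\R^d:(u-u_{\sigma_{j+1}(i)})\cdot a_i>0\},\qquad i\in[m].
\]
For each \(c\in K_j\setminus K_{j+1}\), we have \(U_{j+1}\in C_{j+1,c}\).
By~\eqref{eq:extension}, it follows that \(X_{j+1,c}=\{i:u\in H_i\}\) for
some \(u\) lying on none of the bounding hyperplanes.

The sizes \(\ell_c=|X_{j+1,c}|\) are at most \(k\) nonnegative integers
whose sum is at most \(\sum_i|L_{j+1}(i)|\le Q\). They can be chosen in at
most \(\binom{Q+k}{k}\le(ey)^k\) ways. Padding the list with zeros to
length \(k\) and applying the arithmetic--geometric mean inequality gives
\(\prod_c(\ell_c+1)\le y^k\). Now apply Lemma~\ref{lem:shallow} to each
\(c\), noting that \(m+d+1=dp\). The number of possibilities for all these
sets together is at most
\begin{equation}\label{eq:sets-count}
(ey)^k\,(4y)^{dk}\,(dp)^{r|K_j\setminus K_{j+1}|}.
\end{equation}

Fix one possibility. We now know \(X_{j+1,c}\) for every \(c\in K_j\), and
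therefore know the unordered sets \(M_i=L_{j+1}(i)\cap K_j\). In the space
of tuples \((w_c)_{c\in K_j}\), consider the hyperplanes
\[
(w_c-w_{c'})\cdot a_i=0,\qquad i\in[m],\quad c,c'\in M_i,\quad c\ne c'.
\]
There are at most \(Q\) of them, and the space has dimension at most
\(dk\). By~\eqref{eq:parameters}, they form at most
\((eQ/(dk))^{dk}\le y^{dk}\) open cells. The cell containing the true
weights determines the ranking within every \(M_i\). Since
\(L_j(i)\subseteq L_{j+1}(i)\) and \(S_j\subseteq K_j\), the set
\(L_j(i)\cap K_j\) is the initial segment of \(M_i\) ending at its first
element in \(S_j\). Thus the cell determines \(D_j\).

Since \(d\ge3\) and \(y\ge96^3\), we have \(4(ey)^{1/d}\le y\). Multiplying
\eqref{eq:sets-count} by \(y^{dk}\), we conclude that each value of
\(D_{j+1}\) is compatible with at most
\begin{equation}\label{eq:level-count}
y^{3dk}\,(dp)^{r|K_j\setminus K_{j+1}|}
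\le(32d)^{9dp\,(j+1)2^{-j}}\,(dp)^{r|K_j\setminus K_{j+1}|}
\end{equation}
values of \(D_j\).

\emph{Step 4: the product over all levels.}
The sets \(K_j\setminus K_{j+1}\) partition \([p]\), and
\(\sum_{j\ge0}(j+1)2^{-j}=4\). Multiplying~\eqref{eq:level-count} over
\(0\le j<J\), and allowing for the \(9^p\) sequences of Step~2, we obtain
\[
v_{p,d}(m)\le9^p\,(32d)^{36dp}\,(dp)^{rp}\le(32d)^{37dp}\,p^{rp}.
\]
This proves~\eqref{eq:core}. The trivial bound \(v_{p,d}(m)\le p^m\) shows
that~\eqref{eq:core} also holds with \(32p\) in place of \(32d\). Finally,
\[
2\binom nm\le2e^m(n/m)^m\le32^{dp}(n/m)^m,
\]
so Lemma~\ref{lem:compression} yields~\eqref{eq:upper}.
\end{proof}

\begin{example}[continued]
For \(d=p=3\), five vectors have at most \(3^5\) labelings.
Example~\ref{ex:three} and Lemma~\ref{lem:compression} therefore give
\[
\lfloor n/5\rfloor^5\le v_{3,3}(n)\le486\binom n5,\qquad n\ge5.
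\]
\end{example}

\begin{example}[Power diagrams]
A power diagram with \(p\) labeled cells divides \(\R^{d-1}\) according to
which of \(p\) affine functions is largest. On points \(x_1,\ldots,x_n\)
lying off the cell boundaries, such diagrams induce exactly the
realizable labelings of the vectors \((1,x_i)\in\R^d\). In the
construction of Section~\ref{sec:lower}, the weight vector with
\(s^j=\beta=1\) and \(b^j=\xi=0\) has positive score at every
\(a_{\nu,l}\). These vectors can thus be moved into one affine hyperplane
by positive rescaling, which preserves the realizable labelings. Both
bounds of Theorem~\ref{thm:main} consequently hold for the maximum number
of labelings of \(n\) points in \(\R^{d-1}\) by power diagrams. Up to a
factor \(2^{O(p)}\), this maximum is \(n^{3p-4}/(p!)^2\) in the plane and
\(n^{4p-5}/(p!)^2\) in three-dimensional space.
\end{example}

\section{Conclusion}\label{sec:conclusion}

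For fixed \(d\ge3\), the maximum number of vertices of a partition
polytope is \(n^{d(p-1)-1}/(p!)^{\lceil d/2\rceil}\), up to a factor
exponential in \(p\). Combined with the planar case treated by
\citet{aviranetal2002}, this gives the order of growth of \(v_{p,d}(n)\)
in \(n\) for all \(d,p\ge2\). The two bounds in~\eqref{eq:main} differ by
a factor \(2^{O(dp)}\) whenever one of \(d\) and \(p\) is bounded. We do not
know whether the factor \((32\min\{d,p\})^{38dp}\) can be replaced by
\(2^{O(dp)}\) when both grow.

\end{document}
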